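# Using Post-Treatment Auxiliary Variables without an Exclusion Assumption: Sharp Local Power for Many Time-Varying Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Micro-randomized trials record many variables between a treatment and its outcome. These can predict the outcome much better than the pre-treatment history, but adjusting for them is generally biased unless treatment leaves them unchanged. We show that valid inference does not need this assumption when many effects are studied together. For bounded outcomes and a growing number of effect coefficients, we construct a test of no causal excursion effect that uses post-treatment variables and keeps its asymptotic level however treatment affects them. We then determine the exact asymptotic maximin power near a given no-effect law. This requires a fixed lag, nondegenerate variances and a growth condition, but no stationarity or mixing. If the auxiliary variables explain a fraction $R^2$ of the residual variance and happen to be unaffected, the required sample size is multiplied by $\sqrt{(1-R^2)/(1+R^2)}$, and no valid test has greater maximin power. We also obtain the exact factor when they carry a given share of the effect. Finally, we give intervals for time-specific effects whose average coverage is asymptotically valid under every law. They have the fully adjusted width when the variables are unaffected and the horizon is not extremely long.

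*Keywords:* Causal Inference; Covariate Adjustment; Micro-randomized Trials; Minimax Testing; Post-Treatment Variables.

## 1 Introduction

In a micro-randomized trial (MRT), each participant is randomized at many decision points while sensors and surveys keep running. Scientists use these data to learn whether a prompt works, and in which weeks and contexts. The questions are expressed through causal excursion effects (Boruvka et al., 2018). Such effects are usually small relative to the noise, so covariate adjustment matters.

Shi, Wu and Dempsey (2023) pointed out that some of the best predictors of a lagged outcome are measured after treatment. They showed that direct adjustment for these variables is biased, and proposed a centered adjustment, A2-WCLS, that avoids the bias. Centering retains only terms that multiply a later centered treatment. It therefore removes noise caused by later randomizations, but discards the main effect of the auxiliary variable. A variable that predicts the outcome almost perfectly may contribute nothing.

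To use that main effect, one ordinarily assumes that treatment does not affect the variable. This *exclusion assumption* is hard to defend for mood, sleep or activity. A preliminary test does not settle the matter, because an effect too small to detect can still invalidate the adjusted analysis. This leads to our question: how much are post-treatment variables worth if inference must remain valid whether or not treatment affects them?

For a one-sided test of a single coefficient, a standard Gaussian calculation shows that they are worth nothing (Section 3.1). A time-varying or moderated effect, however, may have many coefficients. Much of the difficulty then lies in finding the direction of the effect. A possibly biased estimate can supply a direction, and an unbiased estimate can check it.

**Main Contributions.** We consider bounded outcomes, known randomization probabilities and $q\to\infty$ effect coefficients.

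1. We construct a test that may use any bounded function of the trajectory. Its asymptotic level holds uniformly over all laws whose effect coefficients vanish (Theorem 4.1).
2. Our main result is the exact maximin power among all valid tests (Theorem 4.2). It holds near a given no-effect law with arbitrary temporal dependence, under the nondegeneracy and growth conditions of Assumption 3.1. Unaffected post-treatment variables reduce the effective degrees of freedom from $q$ to $\sum_k(1-R_k^2)/(1+R_k^2)$, where $R_k^2$ is the variance fraction they explain in coordinate $k$. Variables that carry a given share of the effect also help, unless that share equals $R_k^2$.
3. We construct intervals for time-specific effects with asymptotically valid average coverage under every law (Theorem 4.4). With $N$ participants and $T$ decision points, they have the fully adjusted width if the variables are unaffected and $\log^2T=o(N)$.

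Section 2 gives the setting and earlier work. Section 3 presents the methods and Section 4 the theorems. Sections 5 and 6 discuss properties and limitations. Proofs are in the appendices.

## 2 Preliminaries

We observe $N\ge2$ independent copies of
$$(X_1,A_1,\dots,X_T,A_T,X_{T+1},\dots,X_{T+\Delta}),$$
where $X_t$ contains measurements, $A_t\in\{0,1\}$ is a treatment, and the lag $\Delta\ge1$ is fixed. Overbars denote histories, and $H_t=(\bar X_t,\bar A_{t-1})$. The outcome $Y_{t+\Delta}\in[-1,1]$ and the post-treatment auxiliary variable $Z_t$ are given functions of $\bar X_{t+\Delta}$. For example, $Z_t$ may contain everything measured between treatment and outcome.

The randomization probabilities $p_t=p_t(H_t)=P(A_t=1\mid H_t)$ are known and lie in $[\epsilon,1-\epsilon]$ for a fixed $\epsilon>0$. Let $\mathcal P$ be the set of all laws with this randomization. The exclusion assumption defines the submodel
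$$\mathcal U=\{P\in\mathcal P:\ A_t\perp Z_t\mid H_t\ \text{ for all }t\}.$$

Limits are taken along sequences in which the laws, features and dimensions may all change. We write $\|\cdot\|$ for Euclidean and operator norms, and $c,C$ for positive constants that do not change along the sequence. We fix $\alpha\in(0,1/2)$ and put $z_\alpha=\Phi^{-1}(1-\alpha)$.

### 2.1 Causal Excursion Effects and Adjusted Scores

Let $S_t$ be a moderator determined by $H_t$. Under consistency and sequential randomization, the lag-$\Delta$ excursion effect, with later treatments following the trial protocol, is
$$\beta(t;S_t)=E\big[E(Y_{t+\Delta}\mid H_t,A_t=1)-E(Y_{t+\Delta}\mid H_t,A_t=0)\,\big|\,S_t\big].$$
For bounded features $f_t=f_t(S_t)\in\mathbb R^q$, define
$$b=b(P)=\sum_{t=1}^TE[\beta(t;S_t)f_t].$$
When the feature Gram matrix is invertible, $b=0$ says that the least squares coefficients of the effect on the features vanish. Known projection weights can be absorbed in $f_t$. We do not assume a correct effect model.

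Put $w_t=(A_t-p_t)/\{p_t(1-p_t)\}$. Given working regressions $g_t(H_t)$ and $h_t(H_t,Z_t)$ with values in $[-1,1]$, define the participant-level scores
$$\varphi=\sum_tw_t(Y_{t+\Delta}-g_t)f_t,\qquad D=\sum_tw_t(h_t-g_t)f_t,\qquad \psi=\varphi-D. \tag{1}$$
The score $\varphi$ adjusts for the history, and $E\varphi=b$ throughout $\mathcal P$. The score $\psi$ also adjusts for $Z_t$. Its bias is $-ED$, which vanishes on $\mathcal U$.

### 2.2 Literature Review: Adjustment after Treatment

Lin (2013) established a precision guarantee for pre-treatment adjustment. For MRTs, Shi and Dempsey (2025) allow flexible outcome regressions, and Cheng, Bell and Qian (2026) derive an efficiency bound under working assumptions. Rosenbaum (1984) analyzed the bias caused by post-treatment adjustment. Lin and Crespo (2024) obtain variance reductions from post-treatment covariates whose means are equal across arms, and screen for this condition by testing.

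Our problem is also one of combining unbiased and possibly biased estimates. Green and Strawderman (1991) showed that shrinkage can reduce total estimation error in this situation. Lin, Bickel and Ding (2026) study inference as a function of a bound on the bias, and *Honest Confidence Balls with Auxiliary Data* (2026) studies confidence radii in Gaussian models. Indirect information is used to direct valid tests by Cai, Sun and Wang (2019) and Hoff (2022). Zheng and Zhang (2026) use fitted effects in randomization tests of a sharp null. Our null hypothesis restricts only the mean effect on the outcome.

Several of our tools are classical. Quadratic tests with the diagonal removed go back to Bai and Saranadasa (1996) and Chen and Qin (2010), and their martingale analysis follows Hall (1984). Random-sign priors are standard in minimax testing (Ingster and Suslina, 2003). Identifying a likelihood ratio through its second moment follows Janson (1995). Our intervals use average coverage and an estimated mean squared bias, as do Armstrong, Kolesár and Plagborg-Møller (2022) for shrinkage estimators. To our knowledge, the power formula of Theorem 4.2 and its attainment without an exclusion assumption are new.

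## 3 Estimand and Inferential Method

We test $\mathcal H=\{P\in\mathcal P:b(P)=0\}$. This null allows arbitrary carryover, effect heterogeneity and effects on $Z_t$. Table 1 summarizes the comparison when the explained variance fraction is the same in every coordinate.

**Table 1.** Relative sample sizes for equal asymptotic maximin power, under the conditions of Theorem 4.2.

| Exclusion assumed for validity? | Alternatives | Factor | $R^2=0.3$ | $0.5$ | $0.8$ |
|---|---|---|---|---|---|
| No | Effect on $Z$ unspecified | $1$ | 1 | 1 | 1 |
| No | $Z$ unaffected | $\sqrt{(1-R^2)/(1+R^2)}$ | 0.73 | 0.58 | 0.33 |
| No | $Z$ carries the whole effect | $\sqrt{R^2/(2-R^2)}$ | 0.42 | 0.58 | 0.82 |
| Yes | $Z$ unaffected | $1-R^2$ | 0.70 | 0.50 | 0.20 |

Validity will be global. Power will be evaluated near a *baseline law* $P_0$ under which treatment affects nothing. Under $P_0$, the whole measurement path $X=\bar X_{T+\Delta}$ has an arbitrary distribution. Given $X$, treatments are drawn sequentially with probabilities $p_t(H_t)$. For the optimality results we take
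$$g_t=E_0(Y_{t+\Delta}\mid H_t),\qquad h_t=E_0(Y_{t+\Delta}\mid H_t,Z_t).$$
At $P_0$ the correctly specified post-treatment terms of A2-WCLS vanish, so $\varphi$ is the natural benchmark.

For each $t$, let $r_t,r_t'$ be bounded functions of $(X,\bar A_{t-1})$. Conditioning on $X$ and the treatments before the later index gives
$$E_0[w_tr_t]=0,\qquad E_0[w_sr_s\,w_tr_t']=\mathbf 1\{s=t\}\,E_0\!\left[\frac{r_tr_t'}{p_t(1-p_t)}\right]. \tag{2}$$
In particular, $E_0[\psi D^\top]=0$. We suppose that $E_0[\varphi\varphi^\top]$ is invertible. After an invertible linear change of features, which leaves $\mathcal H$ unchanged, we then have
$$E_0[\varphi\varphi^\top]=I,\qquad E_0[DD^\top]=E_0[\varphi D^\top]=\operatorname{diag}(R_1^2,\dots,R_q^2).$$
We use these coordinates for the optimality results. In them, $N\|b\|^2$ is the usual Wald noncentrality.

**Assumption 3.1.** We have $q\to\infty$ and $c\le R_k^2\le1-c$ for all $k$. Moreover,
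$$\Gamma^2\log^3(NTq)=o(N\sqrt q),$$
where $\Gamma$ is the supremum of $\|\sum_tc_tf_t\|$ over all trajectories and all $c_t\in[-1,1]$.

**Example 3.2.** Suppose that the conditional variances of $Y_{t+\Delta}$ given $H_t$ are bounded away from zero under $P_0$.

- For one marginal effect per decision point, $q=T$ and $\Gamma^2=O(T)$. The growth condition holds if $T\le N^{2-c}$, so the horizon may far exceed the sample size.
- For $q$ basis functions of time, $\Gamma^2=O(T)$.
- For a single-stage trial with $q$ strata of comparable size, $\Gamma^2=O(q)$. The growth condition holds if $q\le N^{2-c}$.

### 3.1 One Coefficient versus Many

Define the standardized residual
$$\omega_k=\frac{R_k^2\varphi_k-D_k}{R_k\sqrt{1-R_k^2}},\qquad W=(\varphi,\omega)\in\mathbb R^{2q}.$$
Then $E_0W=0$ and $E_0[WW^\top]=I$. Suppose that adjustment for $Z$ removes a share $\eta_k$ of the $k$th effect, so that $ED_k=\eta_kb_k$. Equivalently,
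$$E\omega_k=\tau_kb_k,\qquad \tau_k=\frac{R_k^2-\eta_k}{R_k\sqrt{1-R_k^2}}. \tag{3}$$

For motivation, treat the sample mean of $W$ as exactly Gaussian with covariance $I/N$. When $q=1$, the alternative mean $(b,\tau b)$ must be distinguished from the null mean $(0,\tau b)$. The Neyman–Pearson test ignores $\omega$, so the auxiliary variable cannot improve a one-sided test.

When $q$ is large, the direction of $b$ is unknown, and $\omega$ carries information about it. Products $\varphi_i^\top\omega_j$ from different participants exploit this information. They have mean zero under every null law, because $E\varphi=0$.

### 3.2 The Proposed Test

Let $\chi\in\mathbb R^q$ be any bounded function of one participant's trajectory. Our statistic is
$$U=\frac1{N-1}\sum_{i\ne j}\varphi_i^\top\chi_j,\qquad EU=N\,b^\top E\chi .$$
For given shares $\eta_k$, the optimal choice will be
$$\chi_k=\frac{\varphi_k+2\tau_k\omega_k}{1+2\tau_k^2}. \tag{4}$$
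When $\eta_k=0$, this becomes
$$\chi_k=\varphi_k-\frac{2}{1+R_k^2}\,D_k. \tag{5}$$
Thus one factor in each product receives no post-treatment adjustment, and the other receives more than the usual amount.

Under arbitrary temporal dependence, $U$ need not be approximately normal. We therefore add an observable margin to the critical value. For vectors $V_1,\dots,V_N$ with a known bound $\|V_i\|\le B$, where $B>0$, and a symmetric matrix $J$, define
$$U(J)=\frac{\sum_{i\ne j}V_i^\top JV_j}{N-1},\qquad \hat s(J)^2=\frac{\sum_{i\ne j}(V_i^\top JV_j)^2}{N(N-1)},$$
$$\hat\ell=\Big\|\frac1N\sum_iV_iV_i^\top\Big\|+\frac{B^2}N,\qquad \hat r=\hat\ell+\hat s(I)+|U(I)|. \tag{6}$$
Take $V=(\varphi,\chi)$ and $J_*=\frac12\begin{pmatrix}0&I\\I&0\end{pmatrix}$, so that $U=U(J_*)$. We reject when
$$U>\sqrt2\,z_\alpha\,\hat s(J_*)+(\hat\ell\,\hat r)^{1/2}\log q. \tag{7}$$

### 3.3 Intervals for Time-Specific Effects

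Here let $f_t$ be the $t$th unit vector, without standardization. Then $b_t=\beta_t$ is the marginal effect at time $t$. Let $\bar\psi_t$ and $\hat\sigma_t$ be the sample mean and standard deviation of $\psi_t$. Compute $\hat r$ from (6) with $V=D$ and $B^2=4T/\epsilon^2$, and report
$$\mathcal I_t=\bar\psi_t\pm\frac{z_{\alpha/2}\hat\sigma_t+\hat\pi}{\sqrt N},\qquad \hat\pi^2=\frac{\hat r\log T}{T}. \tag{8}$$
The margin $\hat\pi$ pools information about post-treatment bias across decision points.

## 4 Theoretical Results

### 4.1 Validity under Every Null Law

Write $M=E[VV^\top]$ and $s(J)^2=\operatorname{tr}(JMJM)$.

**Theorem 4.1.** *Let $q\to\infty$. For any working models $g_t$ and any $\chi$ with $\|V\|\le B$, the test (7) has the following properties.*

1. *It satisfies $\limsup\,\sup_{P\in\mathcal H}P(\text{reject})\le\alpha$.*
2. *Suppose that $B^2\log^3q=o(N\sqrt q)$, and consider laws in $\mathcal P$ with $\|M\|=O(1)$ and $s(J_*)^2\ge cq$. If $N\|EV\|^2=O(\sqrt q)$, then*
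$$P(\text{reject})=\Phi\!\left(\frac{N\,b^\top E\chi}{\sqrt2\,s(J_*)}-z_\alpha\right)+o(1).$$
*If instead $E\chi=b$ and $N\|b\|^2/\sqrt q\to\infty$, then $P(\text{reject})\to1$.*

Part 1 requires neither the baseline law nor the variance and growth conditions of Assumption 3.1.

### 4.2 The Exact Value of Post-Treatment Variables

Let $\delta\to0$ with $\delta\ge1/\log(NTq)$. For a signal strength $\lambda>0$, define
$$\mathcal N=\{P\in\mathcal P:\|E_P[WW^\top]-I\|\le\delta\},\qquad \mathcal A=\{P\in\mathcal N:N\|b(P)\|^2\ge\lambda\}.$$
For given shares with $\max_k|\eta_k|\le C$, let
$$\mathcal A(\eta)=\{P\in\mathcal A:\ E_PD_k=\eta_kb_k\ \text{ for all }k\}.$$

We say that a testing problem has *asymptotic maximin power* $\Pi$ if two statements hold. Every sequence of tests with uniform asymptotic level $\alpha$ has worst-case power at most $\Pi+o(1)$, and some such sequence has worst-case power at least $\Pi-o(1)$. Tests may use all the data and may depend on $P_0$ and $\eta$.

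**Theorem 4.2.** *Under Assumption 3.1, consider any of the following problems and its constant $K$.*

1. *For $\mathcal H$ against $\mathcal A(\eta)$,*
$$K=\sum_{k=1}^q\left\{1+\frac{2(\eta_k-R_k^2)^2}{R_k^2(1-R_k^2)}\right\}^{-1}.$$
2. *For $\mathcal H$ against $\mathcal A\cap\mathcal U$,*
$$K=\sum_{k=1}^q\frac{1-R_k^2}{1+R_k^2}.$$
3. *For $\mathcal H$ against $\mathcal A$, $K=q$.*
4. *For $\mathcal H\cap\mathcal U$ against $\mathcal A\cap\mathcal U$, $K=\sum_k(1-R_k^2)^2$.*

*If $\lambda/\sqrt{2K}\to\nu\in(0,\infty)$, then the asymptotic maximin power is $\Phi(\nu-z_\alpha)$.*

*The test (7), with a bound $B=O(\Gamma)$, attains this power. One uses (4) in problem 1, (5) in problem 2, $\chi=\varphi$ in problem 3, and $V=(\psi,\psi)$ in problem 4.*

Problems 3 and 4 are the benchmarks. They correspond to ignoring the post-treatment variables and to trusting them. Since the signal strength is proportional to $N$, the required sample size is proportional to $\sqrt K$. This gives Table 1.

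There are three consequences. First,
$$\sqrt{\frac{1-R^2}{1+R^2}}=1-R^2+O(R^4).$$
A moderately predictive, unaffected variable therefore gives almost its full benefit without being assumed unaffected. Second, the sample size factor becomes arbitrarily small as $R^2$ approaches one. Third, a variable can be useful even when direct adjustment would remove the entire effect, which is the case $\eta_k=1$.

The test (4) is tuned to particular shares, and it can lose power if they are badly wrong. The next procedure needs no knowledge of them.

**Corollary 4.3.** *Fix $0<\alpha'<\alpha/2$. Apply (7) with $\chi=\varphi$ at level $\alpha-2\alpha'$, and with $\chi=\omega$ and $\chi=-\omega$ at level $\alpha'$ each. Reject if any of the three tests rejects. This procedure has uniform asymptotic level $\alpha$ on $\mathcal H$. Under Assumption 3.1 with $B=O(\Gamma)$, along laws in $\mathcal N$ with $N\|EW\|^2=O(\sqrt q)$, its power is at least*
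$$\max\left\{\Phi\!\left(\frac{N\|b\|^2}{\sqrt{2q}}-z_{\alpha-2\alpha'}\right),\ \Phi\!\left(\frac{N|b^\top E\omega|}{\sqrt q}-z_{\alpha'}\right)\right\}-o(1).$$

If $E\omega=\tau b$ for an unknown scalar $\tau$, the squares of these two noncentralities add up to the square of the optimal one. The larger is thus within a factor $\sqrt2$ of the optimum.

### 4.3 The Full Gain for Average Coverage

**Theorem 4.4.** *Let $T\to\infty$. For any working models, the intervals (8) satisfy*
$$\liminf\ \inf_{P\in\mathcal P}\ \frac1T\sum_{t=1}^TP(\beta_t\in\mathcal I_t)\ge1-\alpha.$$
*If also $\log^2T=o(N)$, then $\hat\pi\to0$ in probability, uniformly over $\mathcal U$.*

On $\mathcal U$, the half-width is therefore $(z_{\alpha/2}\hat\sigma_t+o_p(1))/\sqrt N$. This matches an analysis that assumes exclusion. The result does not require small effects.

## 5 Properties

**Robustness to working models.** Validity holds for any $g_t$, $h_t$ and tuning constants, including ones fitted on independent data. On $\mathcal U$, the vector (5) has mean $b$ even if the regressions and the values $R_k^2$ are wrong. Under the conditions of Theorem 4.1(2), such errors affect power only through $s(J_*)$. These quantities may thus be fitted on $o(N)$ held-out participants. The optimal power in problem 2 is retained if the resulting matrix $M$ approaches its ideal value in operator norm.

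**Long horizons.** The exponent 2 in the condition $T\le N^{2-c}$ for time-specific effects cannot be increased. Suppose that the outcomes are separate coordinates ranging over $[-1,1]$, and that $a=\max_t|\beta_t(P)|\in(0,1]$. Mix $P$, with weight $a$, with a law under which $Y_{t+\Delta}=-(1-a)\beta_t(P)A_t/a$. The mixture lies in $\mathcal H$, and the two sample laws are within $Na$ in total variation. Evenly spread effects at the boundary of Theorem 4.2 have $a\asymp T^{-1/4}N^{-1/2}$. They are therefore undetectable when $N^2=o(T)$.

**Computation.** The statistic $U$ takes $O(Nq)$ operations once the scores are formed. Its critical value requires two $N\times N$ matrices of inner products and one largest eigenvalue.

## 6 Discussion

The value of a post-treatment variable depends on the inferential task. Suppose that the variable is unaffected but the analysis may not assume so. In the Gaussian limit it cannot improve a one-sided test of one coefficient. Under our conditions, it multiplies the sample size for detecting a high-dimensional effect by $\sqrt{(1-R^2)/(1+R^2)}$. For intervals with average coverage, it gives the full variance reduction.

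The results are asymptotic, and we report no simulations. The margins in (7) and (8) were chosen for uniform validity and will be conservative at moderate dimensions, so sharper calibration is needed for routine use. Average coverage does not guarantee coverage at a prespecified decision point. The optimality theorem concerns Euclidean separation near a no-effect law, with the shares $\eta$ given. Sparse alternatives, exact adaptation to unknown shares, and baselines with large heterogeneous effects remain open.

## Appendix A: Proof of Theorem 4.1

### A.1 Quadratic Statistics with Arbitrary Covariance

Let $V_1,\dots,V_N\in\mathbb R^p$ be i.i.d. with $\|V_i\|\le B$, mean $\mu$ and second moment matrix $M$. Put
$$\ell=\|M\|+B^2/N,\qquad m=N\|\mu\|^2,\qquad r=\ell+s(I)+m.$$

**Lemma A.1.** *Let $J$ be symmetric with $\|J\|\le1$, and write $s=s(J)$. The following hold along every sequence.*

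(a) *$U(J)=N\mu^\top J\mu+U^\circ+O_p(\sqrt{\ell m})$, where $E(U^\circ)^2\le4s^2$. If $\ell/s\to0$, then $U^\circ/(\sqrt2s)\Rightarrow N(0,1)$.*

(b) *$\hat s(J)=s+O_p(\ell)$.*

(c) *$\ell=O_p(\hat\ell)$ and $\hat\ell=O_p(\ell\log 2p)$.*

(d) *$r=O_p(\hat r)$ and $\hat r=O_p(\ell\log2p+s(I)+m)$.*

*Proof.* (a) Let $V_i^\circ=V_i-\mu$, $\Sigma=M-\mu\mu^\top$ and $k_{ij}=V_i^{\circ\top}JV_j^\circ$. Then
$$U(J)=N\mu^\top J\mu+2\sum_i\mu^\top JV_i^\circ+U^\circ,\qquad U^\circ=\frac2{N-1}\sum_{i<j}k_{ij}.$$
The middle term has variance at most $4\ell m$. Put $s_\circ^2=Ek_{12}^2$. Since $\|\mu\|^2\le\|M\|$,
$$s^2-s_\circ^2=2\mu^\top J\Sigma J\mu+(\mu^\top J\mu)^2\in[0,3\ell^2].$$
Hence $E(U^\circ)^2=2Ns_\circ^2/(N-1)\le4s^2$.

Suppose that $\ell/s\to0$. Then $s_\circ/s\to1$, and $N\to\infty$ because $s\le B^2\le N\ell$. The variables $d_j=\sum_{i<j}k_{ij}$ are martingale differences with total variance $N(N-1)s_\circ^2/2$. Put $Q_{ii'}=V_i^{\circ\top}J\Sigma JV_{i'}^\circ$. We have
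$$0\le Q_{11}\le4N\ell^2,\qquad EQ_{11}=s_\circ^2,\qquad EQ_{12}^2=\operatorname{tr}\{(J\Sigma)^4\}\le\ell^2s_\circ^2,\qquad |k_{12}|\le4N\ell.$$
The sum of the conditional variances of the $d_j$ is
$$\sum_i(N-i)Q_{ii}+2\sum_{i<i'}(N-i')Q_{ii'}.$$
Its summands are uncorrelated, so its variance is at most $N^3EQ_{11}^2+2N^4EQ_{12}^2\le6N^4\ell^2s_\circ^2$. Conditioning on $V_j$ also gives
$$\sum_jEd_j^4\le N^2Ek_{12}^4+3N^3EQ_{11}^2\le28N^4\ell^2s_\circ^2.$$
Both bounds are $o(N^4s_\circ^4)$. The normalized conditional variance therefore tends to one, and Lyapunov's condition holds. The martingale central limit theorem (Brown, 1971) proves the claim.

(b) The quantity $\hat s(J)^2$ is a U-statistic with mean $s^2$. Its kernel $(V_1^\top JV_2)^2$ is at most $N^2\ell^2$, and its conditional mean given $V_1$ is at most $N\ell^2$. The variance formula for U-statistics gives $\operatorname{Var}\{\hat s(J)^2\}\le8\ell^2s^2$. Now use $|\hat s-s|\le|\hat s^2-s^2|/s$. If $s=0$, then $\hat s=0$ almost surely.

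(c) Let $x$ be a unit top eigenvector of $M$. The average of $(x^\top V_i)^2$ has mean $\|M\|$ and variance at most $\|M\|B^2/N$. Thus $\ell\le\hat\ell+O_p\{(\ell\hat\ell)^{1/2}\}$, which gives $\ell=O_p(\hat\ell)$.

For independent positive semidefinite $p\times p$ matrices $F_i$ of norm at most $L$, the matrix Chernoff bound (Tropp, 2015, Theorem 5.1.1) gives
$$E\Big\|\sum_iF_i\Big\|\le(e-1)\Big\|\sum_iEF_i\Big\|+L\log p.$$
Take $F_i=V_iV_i^\top/N$ to obtain the other assertion.

(d) By (a), $U(I)=m+O_p(s(I)+\sqrt{\ell m})$. Solving this relation for $m$ gives $m=O_p(|U(I)|+s(I)+\ell)$. Both claims now follow from (b) and (c). ∎

### A.2 Level

Take any sequence of null laws. Then $\mu^\top J_*\mu=b^\top E\chi=0$. Write $s=s(J_*)$ and $\rho=\sqrt{\ell r}$. Note that $\rho\ge\max(\ell,\sqrt{\ell m})$, and that $\rho=O_p\{(\hat\ell\hat r)^{1/2}\}$ by the lemma. Every subsequence has a further subsequence of one of two kinds.

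If $\rho/s\to0$, parts (a) and (b) give $U/\{\sqrt2\hat s(J_*)\}\Rightarrow N(0,1)$. The rejection probability is then at most $\alpha+o(1)$.

If $s=O(\rho)$, then $U=O_p(\rho)=O_p\{(\hat\ell\hat r)^{1/2}\}$. Since $\log q\to\infty$, the rejection probability tends to zero.

The sequence of laws was arbitrary, so the bound is uniform.

### A.3 Power

The hypotheses give $\ell\log^3q=o(\sqrt q)$, $s(I)=O(\sqrt q)$ and $s\asymp\sqrt q$. By parts (c) and (d),
$$(\hat\ell\hat r)^{1/2}\log q=o_p\big[\{\sqrt q(\sqrt q+m)\}^{1/2}\big].$$
If $m=O(\sqrt q)$, this margin and $\sqrt{\ell m}$ are negligible relative to $s$. Parts (a) and (b) give the power formula.

If $E\chi=b$ and $m=2N\|b\|^2\gg\sqrt q$, then $U=m/2+o_p(m)$, while the critical value is $o_p(m)$. The power tends to one. ∎

## Appendix B: Proof of Theorem 4.2

Write $\kappa_k=(1+2\tau_k^2)^{-1}$. The $\tau_k$ are bounded, so $K\asymp q$ and $\lambda\asymp\sqrt q$. Also $\|W\|\le C\Gamma$ and $q=E_0\|\varphi\|^2\le C\Gamma^2$. Assumption 3.1 therefore implies
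$$\sqrt q=o(N),\qquad \Gamma=o(N),\qquad \log^3(NTq)=o(N). \tag{9}$$

### B.1 Attainment

In each problem, $V$ is the image of $W$ under a matrix of bounded norm. Hence, uniformly on $\mathcal N$, we have $\|M\|=O(1)$, and $s(J_*)^2$ differs from its value under $P_0$ by $O(\delta q)$.

In problem 1, (3) and (4) give $E\chi=b$ on $\mathcal A(\eta)$. Under $P_0$,
$$s(J_*)^2=\frac12\sum_k\big\{E_0\chi_k^2+(E_0\varphi_k\chi_k)^2\big\}=\frac12\sum_k\kappa_k^2(2+4\tau_k^2)=\sum_k\kappa_k=K.$$
Apply Theorem 4.1 along subsequences on which $N\|b\|^2/\sqrt q$ converges or diverges. The worst-case power is at least $\Phi(\nu-z_\alpha)-o(1)$.

Problem 2 follows because $\mathcal A\cap\mathcal U\subset\mathcal A(0)$. In problem 3, $E\chi=b$ always holds, and $s(J_*)^2=q$ under $P_0$. In problem 4, $E\psi=b$ on $\mathcal U$, so Appendix A applies with $\psi$ in place of $\varphi$. There $s(J_*)^2=\sum_k(1-R_k^2)^2$ under $P_0$.

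### B.2 Least Favorable Trials

We now bound the power of every test, starting with problem 1. Set
$$u_k^2=\frac{\lambda\kappa_k}{NK},\qquad \theta_k=\sigma_ku_k,\qquad \sigma\in\{-1,1\}^q.$$
Sections B.2 and B.3 use only two properties of $u$, namely $N\|u\|^2=\lambda$ and $\max_ku_k^2\le C/(N\sqrt q)$. For $j\in\{0,1\}$, define
$$\xi_k^j=j\varphi_k+\tau_k\omega_k,\qquad \tilde L_{j\sigma}=1+\theta^\top\xi^j.$$
With $\tau\theta$ denoting the coordinatewise product,
$$E_0[\tilde L_{j\sigma}W]=(j\theta,\ \tau\theta). \tag{10}$$
Thus $j=1$ describes an alternative, and $j=0$ describes a null with the same mean of $\omega$. The functions $\tilde L_{j\sigma}$ may be negative. We must make them positive while preserving the randomization and the hypotheses exactly.

**Lemma B.1.** *There is a set $\mathcal G$, containing a fraction $1-o(1)$ of all sign vectors, with the following property. For $\sigma\in\mathcal G$ and $j\in\{0,1\}$, there is a law $P_{j\sigma}\in\mathcal P$ whose density $L_{j\sigma}$ with respect to $P_0$ satisfies*
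$$|L_{j\sigma}-1|\le\delta,\qquad E_0|L_{j\sigma}-\tilde L_{j\sigma}|\le CN^{-3},\qquad E_{j\sigma}W=(j\theta,\tau\theta).$$
*If $\eta=0$, then $P_{1\sigma}\in\mathcal U$.*

*Proof.* Fix $j$ and suppress the subscripts $j,\sigma$.

*Step 1: stopping.* Write $\xi^j=F_1\varphi+F_2D$, where $F_1,F_2$ are bounded diagonal matrices. By (1), $\theta^\top\xi^j=\sum_t\zeta_t$, where
$$\zeta_t=w_t\big\{(Y_{t+\Delta}-g_t)\,\theta^\top F_1f_t+(h_t-g_t)\,\theta^\top F_2f_t\big\}.$$
We have $|\zeta_t|\le\bar\zeta_t:=(2/\epsilon)(|\theta^\top F_1f_t|+|\theta^\top F_2f_t|)$, and $\bar\zeta_t$ is determined by $H_t$. Put $\delta'=1/\{(\Delta+2)\log(NTq)\}$ and
$$I_t=\mathbf 1\Big\{\max_{s\le t}\bar\zeta_s\le\delta',\ \ \max_{s\le t-\Delta}\Big|\sum_{s'\le s}\zeta_{s'}\Big|\le\delta'\Big\},\qquad L^\dagger=1+\sum_tI_t\zeta_t.$$
The indicator $I_t$ is determined by $H_t$ and is nonincreasing in $t$. At the last $t$ with $I_t=1$, the sum up to $t-\Delta$ is at most $\delta'$ in absolute value, and so is each of the remaining terms. Hence $|L^\dagger-1|\le(\Delta+1)\delta'$.

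*Step 2: stopping is rare.* Fix a trajectory and draw $\sigma$ uniformly. The partial sums of $\zeta_t$ and the variables $\theta^\top F_1f_t$, $\theta^\top F_2f_t$ are $3T$ Rademacher sums. In each, the squared coefficients add up to at most
$$C\Gamma^2\max_ku_k^2=o\{\log^{-3}(NTq)\}.$$
By Hoeffding's inequality and a union bound, $L^\dagger\ne\tilde L$ has probability smaller than every negative power of $N$, uniformly over trajectories. By (9), $|L^\dagger-\tilde L|\le CN$.

Let $\mathcal G$ consist of the signs for which $E_0|L^\dagger-\tilde L|\le N^{-5}$ for both values of $j$. Fubini's theorem and Markov's inequality show that $\mathcal G$ has probability $1-o(1)$.

*Step 3: restoring the means.* For $\sigma\in\mathcal G$, put
$$x=E_0[(L^\dagger-\tilde L)W],\qquad L=L^\dagger-x^\top W.$$
Since $E_0[WW^\top]=I$, the function $L$ satisfies (10) exactly. Moreover $|x^\top W|\le C\Gamma^2N^{-5}\le CN^{-3}$, which is eventually at most $\delta'$ by (9). This proves both stated bounds on $L$, and in particular $L>0$.

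*Step 4: the randomization.* By construction, $L=1+\sum_tw_tr_t$, where $r_t$ is a function of $(X,\bar A_{t-1})$ with $E_0(r_t\mid H_t)=0$. Identity (2) gives $E_0L=1$. It also gives $E_0[Lw_tk(H_t)]=0$ for every bounded $k$. Thus $L$ defines a law with randomization probabilities $p_t$.

*Step 5: exclusion.* If $\eta=0$ and $j=1$, then $\xi_k^1=\psi_k/(1-R_k^2)$. Both $\tilde L-1$ and $L^\dagger-1$ then have the form
$$\sum_tw_tc_t(H_t)(Y_{t+\Delta}-h_t). \tag{11}$$
By (2), such functions are orthogonal to $D$. The function $x^\top W$ is the orthogonal projection of $L^\dagger-\tilde L$ on the span of the coordinates of $(\psi,D)$. As $\psi$ and $D$ are orthogonal, it lies in the span of $\psi$. So $L-1$ also has the form (11).

Since $E_0(Y_{t+\Delta}-h_t\mid H_t,Z_t)=0$, identity (2) gives $E_0[Lw_tk(H_t,Z_t)]=0$ for every bounded $k$. This says that $A_t\perp Z_t\mid H_t$. ∎

The density bound places all these laws in $\mathcal N$. Consequently $P_{0\sigma}\in\mathcal H$ and $P_{1\sigma}\in\mathcal A(\eta)$.

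### B.3 The Mixture Likelihood Ratios

Let $O_i$ denote the $i$th trajectory. Let $\Lambda_j$ be the average of $\prod_iL_{j\sigma}(O_i)$ over $\sigma\in\mathcal G$, and define $\tilde\Lambda_j$ in the same way from $\tilde L_{j\sigma}$. Expanding the products gives
$$E_0|\Lambda_j-\tilde\Lambda_j|\le(1+CN^{-3})^N-1\to0. \tag{12}$$
Put $d_{jk}=E_0(\xi_k^j)^2=j+\tau_k^2$. It suffices to work along subsequences on which the bounded quantities $\frac12N^2\sum_ku_k^4d_{jk}^2$ converge. Call their limits $v_j$.

We have $E_0[\tilde L_{j\sigma}\tilde L_{j\sigma'}]=1+\sum_k\sigma_k\sigma_k'u_k^2d_{jk}$, which is eventually positive by (9). Using $(1+y)^N\le e^{Ny}$ for $y>-1$, and then extending the average from $\mathcal G$ to all signs, we obtain
$$E_0\tilde\Lambda_j^2\le\{1+o(1)\}\prod_k\cosh(Nu_k^2d_{jk})\le e^{v_j}+o(1). \tag{13}$$

Next consider
$$G_j=\frac{N}{2(N-1)}\sum_{i\ne i'}\sum_ku_k^2\,\xi_{ik}^j\xi_{i'k}^j.$$
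This equals $U(J_j)/\sqrt q$ for $V=W$ and a symmetric matrix $J_j$ of bounded norm. Under $P_0$ and under every $P_{j\sigma}$, we have $\ell=o(\sqrt q)$ and $m=O(\sqrt q)$. We may therefore apply Lemma A.1(a) to any linear combination of $J_0$ and $J_1$. When the limiting variance is zero, we use the second moment bound in that lemma.

Under $P_0$, the identity $E_0[\xi_k^0\xi_k^1]=d_{0k}$ yields
$$(G_0,G_1)\Rightarrow(\mathsf G_0,\mathsf G_1)\sim N\!\left(0,\begin{pmatrix}v_0&v_0\\v_0&v_1\end{pmatrix}\right). \tag{14}$$
Under $P_{j\sigma}$, the mean of $\xi_k^j$ is $d_{jk}\theta_k$, and $s(J_j)^2/q$ changes by $O(\delta)$. Hence $G_j\Rightarrow N(v_j,v_j)$ along every sequence $\sigma\in\mathcal G$, and so also under the mixture. Together with (12), this gives, for every bounded continuous $\vartheta$,
$$E_0[\tilde\Lambda_j\vartheta(G_j)]\to E\vartheta(\mathsf G_j+v_j)=E\big[e^{\mathsf G_j-v_j/2}\vartheta(\mathsf G_j)\big].$$
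Expanding the square and using (13),
$$\limsup E_0\{\tilde\Lambda_j-\vartheta(G_j)\}^2\le E\{e^{\mathsf G_j-v_j/2}-\vartheta(\mathsf G_j)\}^2.$$
Take $\vartheta(y)=\min(e^{y-v_j/2},n)$. The right side tends to zero as $n\to\infty$. By (12) and (14), for every $a>0$,
$$\limsup E_0(\Lambda_1-a\Lambda_0)_+\le E\big(e^{\mathsf G_1-v_1/2}-a\,e^{\mathsf G_0-v_0/2}\big)_+. \tag{15}$$

### B.4 The Power Bound

Since $d_{1k}^2-d_{0k}^2=1/\kappa_k$, our choice of $u$ gives
$$v_1-v_0=\lim\frac{N^2}2\sum_k\frac{u_k^4}{\kappa_k}=\lim\frac{\lambda^2}{2K}=\nu^2.$$
By (14), $\mathsf G_1=\mathsf G_0+\nu\mathsf Z$, where $\mathsf Z$ is standard normal and independent of $\mathsf G_0$. With $a=e^{\nu z_\alpha-\nu^2/2}$, the right side of (15) equals
$$E(e^{\nu\mathsf Z-\nu^2/2}-a)_+=\Phi(\nu-z_\alpha)-a\alpha.$$
Let $\Psi\in[0,1]$ be any test with uniform asymptotic level $\alpha$. Then $E_0[\Psi\Lambda_0]\le\alpha+o(1)$, and its worst-case power is at most
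$$E_0[\Psi\Lambda_1]\le aE_0[\Psi\Lambda_0]+E_0(\Lambda_1-a\Lambda_0)_+\le\Phi(\nu-z_\alpha)+o(1).$$
This settles problem 1.

For problem 2, take $\eta=0$. The alternatives then lie in $\mathcal U$ by Lemma B.1. For problem 3, take $\eta_k=R_k^2$, which gives $K=q$.

For problem 4, take $\eta=0$ and $u_k^2=\lambda(1-R_k^2)^2/(NK)$. Use $P_0\in\mathcal H\cap\mathcal U$ as the only null law, so that $\Lambda_0$ is replaced by $1$ and $G_0,v_0$ by $0$. Since $d_{1k}=1/(1-R_k^2)$, we have $v_1=\nu^2$, and the same argument applies. ∎

## Appendix C: Proof of Corollary 4.3

The level follows from Theorem 4.1(1) and a union bound. On $\mathcal N$, we have $s(J_*)^2=q+o(q)$ for $\chi=\varphi$, and $s(J_*)^2=q/2+o(q)$ for $\chi=\pm\omega$. Apply Theorem 4.1(2) to each of the three tests. ∎

## Appendix D: Proof of Theorem 4.4

Take any sequence of laws in $\mathcal P$, and let $\gamma=ED$, so that $\beta_t=E\psi_t+\gamma_t$. If $\beta_t\notin\mathcal I_t$, then
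$$\sqrt N|\gamma_t|>\hat\pi/2\qquad\text{or}\qquad\sqrt N|\bar\psi_t-E\psi_t|>z_{\alpha/2}\hat\sigma_t+\hat\pi/2. \tag{16}$$

The fraction of decision points satisfying the first inequality is at most $4N\|\gamma\|^2/(\hat r\log T)$. By Lemma A.1(d), this is $O_p(1/\log T)$. The fraction is bounded by one, so its expectation tends to zero.

For the second inequality, take any sequence of indices $t$ and write $\sigma_t^2=\operatorname{Var}\psi_t$. Recall that $|\psi_t|\le2/\epsilon$. There are two cases along subsequences.

- If $N\sigma_t^2\to\infty$, then Lyapunov's condition holds and $\hat\sigma_t/\sigma_t\to1$ in probability. The probability of the inequality is at most $\alpha+o(1)$.
- If $N\sigma_t^2$ is bounded, then its left side is $O_p(N^{-1/2})$. Since $\hat r\ge B^2/N$, we have $\hat\pi^2\ge4\log T/(\epsilon^2N)$, so the probability tends to zero.

The second event in (16) thus has probability at most $\alpha+o(1)$, uniformly in $t$. This proves the coverage statement.

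On $\mathcal U$ we have $E(D_t\mid H_t)=0$, and $D_s$ is determined by $H_t$ when $s\le t-\Delta$. Hence $m=0$, and $M=E[DD^\top]$ has bounded entries that vanish for $|s-t|\ge\Delta$. It follows that $\|M\|=O(1)$, $s(I)=O(\sqrt T)$ and $\ell=O(1+T/N)$. Lemma A.1(d) gives
$$\hat\pi^2=O_p\!\left(\frac{\log^2T}{N}+\frac{\log T}{\sqrt T}\right)=o_p(1).\qquad∎$$
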